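# Confidence intervals for the Sharpe ratio in stochastic volatility models of unknown memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** The accuracy of the sample Sharpe ratio is governed by the memory of the latent volatility. Ho (2006) showed that long memory slows its convergence and that the limiting variance is hard to estimate. We ask whether an error bar can be given when nothing is known about the memory. It is shown that one feature of the marginal distribution, the kurtosis, suffices. An interval built from the sample Sharpe ratio and the gap between the sample kurtosis and its known value, or an upper bound for it, is valid at every sample size, however slowly or irregularly the volatility coefficients decay. The shocks may be non-Gaussian and the returns serially correlated. With known kurtosis and coefficients of order $i^{-\beta}$, the length has the order $n^{1/2-\beta}$ of the estimation error when $\beta<3/4$. It has order $n^{-1/4}$ when $\beta>3/4$ or the memory is short. Matching local lower bounds are proved for Gaussian volatility.

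## 1. Introduction

Asset returns are nearly uncorrelated, yet their magnitudes remain correlated over long horizons. The long-memory stochastic volatility (LMSV) model of Breidt, Crato and de Lima [3] accounts for both facts. In the form studied by Ho [7] it reads

$$
r_t=v_t\varepsilon_t,\qquad v_t=\delta e^{x_t},\qquad x_t=\sum_{i=0}^\infty a_i z_{t-i},\tag{1.1}
$$

where $\delta>0$ and $\{\varepsilon_t\}$, $\{z_t\}$ are independent iid sequences with mean zero and variance one. Lo [11] developed $\sqrt n$ inference for the Sharpe ratio. Ho [7] found that this rate survives when the $a_i$ are summable, but that the estimation error is of order $n^{1/2-\beta}$ when $a_i\sim Ci^{-\beta}$ with $1/2<\beta<1$. He noted the difficulty of estimating the limiting variance, and suggested the sampling window method of Hall, Jing and Lahiri [6] for the case in which the marginal distribution of $x_t$ is known.

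Subsampling has since been extended by Jach, McElroy and Politis [8], Zhang, Ho, Wendler and Wu [23], and Bai, Taqqu and Zhang [2]. These results give coverage in the limit, for one fixed model, under conditions on the decay of dependence. An interval is called *honest* over a class of models if its coverage holds for all of them at the given sample size. Honesty under dependence meets the obstacles described by Pötscher [17]. Müller and Watson [14] obtain it by bounding the strength of the dependence in advance.

Ho's proviso about the marginal distribution suggests a different question. Can knowledge of the marginal law replace knowledge of the memory altogether? The purpose of this paper is to show that in model (1.1) it can, that only the kurtosis is needed, and to determine the cost in length.

Several ingredients have precedents. Efron [5] observed that correlation distorts the histogram of variables with known marginals. Estimating the loss to build honest confidence sets, and the resulting $n^{-1/4}$ barrier, are familiar from Li [10] and Robins and van der Vaart [18]. Luo and Gao [12] and Wang, Chai and Gao [20] study related costs of adaptation for independent contaminated data. Intervals that rest on a statistic being rarely small go back to Abbott and Rosenblatt [1].

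Section 2 explains the idea for unfiltered returns. Section 3 states the theorem for linear processes with innovations (1.1), and Section 4 contains its proof.

## 2. The kurtosis gap: the simple case

For stationary returns $y_t$ with mean $\mu$ and variance $\sigma^2$, and a risk-free rate $r_f$, put

$$
SR=\frac{\mu-r_f}{\sigma},\qquad \kappa=\frac{E(y_t-\mu)^4}{\sigma^4}.
$$

A bar denotes an average over $t=1,\dots,n$. The sample versions are

$$
m_k=\overline{(y_t-\bar y)^k},\qquad \widehat{SR}=\frac{\bar y-r_f}{\sqrt{m_2}},\qquad \hat\kappa=\frac{m_4}{m_2^2}.
$$

Let $y_t=\mu+r_t$. A component of $x_t$ that hardly moves during the sample rescales all the $r_t$ alike, so it distorts $\widehat{SR}$ and leaves no trace in the sample correlations. It does contribute to $\kappa$, however, and not to $\hat\kappa$. The exact form of this remark is the identity

$$
E\Big[\kappa\,\big(\overline{r^2}\big)^2-\overline{r^4}\Big]=\kappa\operatorname{var}\big(\overline{r^2}\big).\tag{2.1}
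$$

Thus the kurtosis gap estimates the variance that drives the error of the Sharpe ratio. The estimate is noisy and can be negative. What we shall prove is that its absolute value is seldom much smaller than its mean.

This property does not follow from (2.1), which holds for any stationary volatility. To see this, let $\mathcal S$ be the class of models $y_t=\mu+\delta e^{x_t}\varepsilon_t$ in which $\varepsilon_t$ is iid standard normal and $\{x_t\}$ is any stationary ergodic sequence with $N(0,1)$ marginal, independent of $\{\varepsilon_t\}$. All members have the same kurtosis.

**Proposition.** *Suppose $J_n$ has coverage at least $1-\alpha$ over $\mathcal S$. If the $x_t$ are iid, then the length of $J_n$ is at least $|SR|/(5\sqrt{\log n})$ with probability at least $1-3\alpha-o(1)$.*

*Proof.* We use a truncation like that of [12]. Let $F_n$ be $N(0,1)$ conditioned on $|x|\le2\sqrt{\log n}$, and let $h=1/(4\sqrt{\log n})$. On that range the density ratio of $N(h,1)$ to $N(0,1)$ is at least $e^{-1/2-h^2/2}$. Hence, for large $n$, $N(h,1)=(F_n+F_n')/2$ for some distribution $F_n'$.

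Let a stationary two-state Markov chain, with switching probability $n^{-2}$, decide whether $\log(v_t/\delta)$ is drawn from $F_n$ or from $F_n'$. This model belongs to $\mathcal S$ and has Sharpe ratio $e^{-h}SR$. With probability $1/2-o(1)$ all $n$ draws come from $F_n$. Given that event, the sample is within $o(1)$ in total variation of the iid model. So under the iid model $J_n$ misses $e^{-h}SR$ with probability at most $2\alpha+o(1)$, and misses $SR$ with probability at most $\alpha$. □

Polynomial rates must therefore come from the linear structure of $x_t$.

## 3. Linear processes of LMSV models with arbitrary memory

Following [7], we allow serial correlation through

$$
y_t=\mu+\sum_{j=0}^\infty b_jr_{t-j},\qquad \sum_j b_j^2=1,\tag{3.1}
$$

with $r_t$ as in (1.1). For $1\le K\le B$, let $\mathcal P(B,K)$ be the class of models (3.1) with $\kappa\le K$ that satisfy

$$
\sum_i a_i^2\le B,\quad Ee^{\lambda z_1}\le e^{B\lambda^2}\ (\lambda\in\mathbb R),\quad E\varepsilon_1^8\le B,\quad \sum_j\big(|b_j|+j^{1/2}b_j^2\big)\le B,\tag{3.2}
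$$

and

$$
\Psi(\omega):=3\Big|\sum_j b_j^2e^{\mathrm ij\omega}\Big|^2+(E\varepsilon_1^4-3)\sum_jb_j^4\ \ge\ 1/B\quad\text{for all }\omega.\tag{3.3}
$$

Condition (3.3) is automatic when there is no filter. For suitable $B$ it holds for every filter if $E\varepsilon_1^4>3$, and for an AR(1) filter if $\varepsilon_t$ is normal. No rate of decay is imposed on the $a_i$. The quantities $\mu,\delta,\{a_i\},\{b_j\}$ and both shock distributions are unknown, and the shocks may be discrete.

With $\gamma_k=Ex_0x_k$, define

$$
\Delta_n=\frac1n\Big(\sum_{s,t=1}^n\gamma_{s-t}^2\Big)^{1/2},\qquad \Lambda_n=K-\kappa+\Delta_n+n^{-1/2}.
$$

The proposed interval is

$$
I_n(c,\ell)=\widehat{SR}\pm\left\{c\,|\widehat{SR}|\,\Big(\Big|1-\frac{\hat\kappa}{K}\Big|+\frac{\ell}{\sqrt n}\Big)^{1/2}+\frac{\ell}{\sqrt n}\right\}.\tag{3.4}
$$

If $m_2=0$ we put $\hat\kappa=\infty$ and $I_n=\mathbb R$. We write $|J|$ for the length of an interval $J$, and $\mathcal N$ for a standard normal variable. A spectral density $f$ is called *doubling* if $\int_{2J}f\le L\int_Jf$ for some $L$ and all arcs $J$, where $2J$ is the concentric arc of twice the length. ARMA and fractional ARIMA densities are doubling.

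**Theorem.**

(i) *For each $\alpha\in(0,1)$ there is $c=c(\alpha,B)$ such that, for all $n$ and all $P\in\mathcal P(B,K)$,*

$$
P\{SR\in I_n(c,c)\}\ge1-\alpha.
$$

*For each $\eta>0$ there are $C$ and $n_0$, depending only on $\alpha,\eta,B$, such that for $n\ge n_0$ and all such $P$,*

$$
P\big\{|I_n(c,c)|\le C\big(|SR|\Lambda_n^{1/2}+n^{-1/2}\big)\big\}\ge1-\eta.\tag{3.5}
$$

(ii) *Let $\ell_n\to\infty$, and let $P_n\in\mathcal P(B,K_n)$ be any sequence of models with $\Delta_n\to0$. Then, for $0<\tau<2c$,*

$$
\limsup_n P_n\{SR\notin I_n(c,\ell_n)\}\le P(|\mathcal N|>\tau)+\frac{\tau^2}{\tau^2+4c^2}.\tag{3.6}
$$

*In particular, taking $\tau=2.6$, the interval $I_n(6.5,\ell_n)$ has asymptotic coverage above $95\%$.*

(iii) *Fix $P\in\mathcal P(B,K)$ with Gaussian $z_t$, $0<\gamma_0<B$, $SR\ne0$ and finitely many nonzero $b_j$. Suppose the spectral density of $x_t$ is doubling. Let $P_\theta$ be $P$ with $\delta$ replaced by $\delta e^\theta$. For each $\eta>0$ there are $c_1,c_2>0$ such that, for every $n$, every interval $J_n$ with coverage at least $1-\alpha$ over $\mathcal P(B,K)$ satisfies*

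$$
\int P_\theta\big\{|J_n|\ge c_2|SR|\Lambda_n^{1/2}\big\}\,N(0,c_1\Lambda_n)(d\theta)\ge1-2\alpha-\eta.\tag{3.7}
$$

*Here $SR$ and $\Lambda_n$ are those of $P$. Without the doubling condition, (3.7) holds with $K-\kappa+n^{-1/2}$ in place of $\Lambda_n$.*

At the models of part (iii), the shortest honest length is therefore of order $|SR|\Lambda_n^{1/2}$ in the local minimax sense, and the single interval (3.4) attains it. Suppose that $K=\kappa$. Since $a_i\sim Ci^{-\beta}$ gives $\gamma_k\asymp k^{1-2\beta}$ for large $k$, the orders are as follows.

| Memory | Estimation error [7] | Honest length |
|---|---|---|
| $1/2<\beta<3/4$ | $n^{1/2-\beta}$ | $n^{1/2-\beta}$ |
| $\beta=3/4$ | $n^{-1/4}$ | $(\log n/n)^{1/4}$ |
| $3/4<\beta<1$ | $n^{1/2-\beta}$ | $n^{-1/4}$ |
| summable $a_i$ | $n^{-1/2}$ | $n^{-1/4}$ |

Thus ignorance of the memory costs only a constant factor when the memory is strong.

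The number $K$ must come from outside the sample. Part (iii) shows that this information cannot be dispensed with: if $K>\kappa$, no honest interval shrinks, and the limiting length is of order $|SR|\sqrt{K-\kappa}$.

The constant in part (i) is obtained by compactness. Part (ii) provides an explicit one that does not involve $B$. It applies to every fixed model, because $\gamma_k\to0$. We do not claim that $6.5$ is the best value.

## 4. Proof of the theorem

Until part (iii), constants $C$ depend only on $B$, and $\|\cdot\|_p$ is the $L^p$ norm. The notation $X=O_p(Y)$ means that $P(|X|>MY)\to0$ as $M\to\infty$, uniformly in $n$, $K$ and the model. We drop the subscript from $\Delta_n$ and $\Lambda_n$, and write $u=\operatorname{var}(\bar x)$. By the Cauchy–Schwarz inequality, $u\le\Delta\le\Lambda\le C$.

After an affine change of $y_t$ and $r_f$, we may assume $\mu=0$ and $\sigma=1$. Then $Ev_t^2=1$, so $\delta\le1$ by Jensen's inequality. By (3.2), each moment of $v_t$ is bounded and $\|y_t\|_8\le C$.

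**Reduction to averages of exponentials.** For $k=1,2,4$, replacing $\varepsilon_{t-j}$ by an independent copy changes $y_t^k$ by at most $C|b_j|$ in $L^2$. The same bound therefore holds for the martingale difference

$$
E(y_t^k\mid z,\varepsilon_s,\ s\le t-j)-E(y_t^k\mid z,\varepsilon_s,\ s<t-j).
$$

For fixed $j$ these differences are orthogonal in $t$. Summing first over $t$ and then over $j$, as in Wu [21], gives

$$
\big\|\overline{y^k}-E(\overline{y^k}\mid z)\big\|_2\le Cn^{-1/2}.
$$

In particular $\bar y=O_p(n^{-1/2})$, and $m_k=\overline{y^k}+O_p(n^{-1/2})$ for $k=2,4$. Moreover,

$$
E(y_t^2\mid z)=\sum_jb_j^2v_{t-j}^2,\qquad E(y_t^4\mid z)=\sum_{i,j}c_{ij}b_i^2b_j^2v_{t-i}^2v_{t-j}^2,
$$

where $c_{ii}=E\varepsilon_1^4$ and $c_{ij}=3$ for $i\ne j$. Put $R_k=Ev_0^2v_k^2$. Then

$$
\kappa=\sum_{i,j}c_{ij}b_i^2b_j^2R_{i-j},\qquad\text{and we define}\qquad \pi_k=\frac{R_k}{\kappa}\sum_{i-j=k}c_{ij}b_i^2b_j^2.\tag{4.1}
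$$

The $\pi_k$ form a symmetric probability distribution on $\mathbb Z$ with $\sum_k|k|^{1/2}\pi_k\le C$. The sequence $R_k$ is the Fourier transform of a positive measure $\nu$ of mass $R_0\ge1$. Hence (3.3) gives

$$
\kappa\sum_k\pi_ke^{\mathrm ik\omega}=\int\Psi(\omega+\lambda)\,\nu(d\lambda)\ge1/B.\tag{4.2}
$$

The matrix $\Pi=(\pi_{s-t})_{s,t\le n}$ thus satisfies $B^{-2}I\le\Pi\le I$.

For $h\in\ell^2(\mathbb Z)$ write $h^t=(h_{t-s})_{s\in\mathbb Z}$ and

$$
U(h)=\frac1n\sum_{t=1}^n\frac{e^{\langle h^t,z\rangle}}{Ee^{\langle h^t,z\rangle}}.
$$

Set $a_i=0$ for $i<0$, and define $h_{(k)}$ by $\langle h_{(k)}^t,z\rangle=2x_t+2x_{t+k}$. Shifting a stationary $L^2$-bounded sequence by $j$ steps changes its average by at most

$$
C\min(1,|j|/n)\le C(|j|/n)^{1/2}\tag{4.3}
$$

in $L^2$. Consequently,

$$
m_2=U(2a)+O_p(n^{-1/2}),\qquad m_4=\kappa\sum_k\pi_kU(h_{(k)})+O_p(n^{-1/2}).
$$

Define

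$$
A=U(2a)-1,\qquad G=2U(2a)-\sum_k\pi_kU(h_{(k)})-1,
$$

$$
D=(K-\kappa)(1+A)^2+\kappa(A^2+G).
$$

Both $A$ and $G$ are centered, and we have shown that

$$
m_2=1+A+O_p(n^{-1/2}),\qquad Km_2^2-m_4=D+O_p(n^{-1/2}).\tag{4.4}
$$

**Gaussian counterparts.** A star means that $z$ is replaced by an iid standard normal sequence $g$, also in the denominators of $U$. The numbers $\kappa$ and $\pi_k$ are kept unchanged. A subscript $q$ denotes the component in the $q$th Wiener chaos. Thus $U^*_q(h)$ is $1/q!$ times the multiple Wiener integral of the tensor $n^{-1}\sum_t(h^t)^{\otimes q}$.

Let $h=2a$ or $h=h_{(k)}$. As positive operators,

$$
h^t\otimes h^t\le8\big(a^t\otimes a^t+a^{t+k}\otimes a^{t+k}\big).
$$

Hence $n^{-1}\sum_th^t\otimes h^t$ has Hilbert–Schmidt norm at most $16\Delta$. It follows that, for $q\ge2$,

$$
\Big\|\frac1n\sum_t(h^t)^{\otimes q}\Big\|^2=\frac1{n^2}\sum_{s,t}\langle h^s,h^t\rangle^q\le C^q\Delta^2.\tag{4.5}
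$$

Also $A_1^*=2\bar x^*$ and $G_1^*=2\sum_k\pi_k\overline{(x_t^*-x_{t+k}^*)}$. Using (4.3), we obtain

$$
\|A_1^*\|_2=2\sqrt u,\qquad\|G_1^*\|_2\le\frac C{\sqrt n},\qquad\|A_q^*\|_2+\|G_q^*\|_2\le\frac{C^q\Delta}{\sqrt{q!}}\quad(q\ge2).\tag{4.6}
$$

Let $X=(x_1^*,\dots,x_n^*)^\top$, with covariance matrix $T$. For a symmetric matrix $M$ put $Q(M)=n^{-1}(X^\top MX-EX^\top MX)$, so that

$$
\|Q(M)\|_2=\sqrt2\,n^{-1}\|T^{1/2}MT^{1/2}\|_{HS}.
$$

The component $G_2^*$ is the centered version of

$$
\sum_k\pi_k\,\overline{\big(2x_t^{*2}-2x_{t+k}^{*2}-4x_t^*x_{t+k}^*\big)}.
$$

Bound (4.3) applies to the difference of squares, and also to the products with $t+k\notin[1,n]$. Therefore

$$
\|G_2^*+4Q(\Pi)\|_2\le Cn^{-1/2},\qquad\|Q(\Pi)\|_2\ge B^{-2}\Delta,\tag{4.7}
$$

the second inequality following from $\Pi\ge B^{-2}I$.

**Lemma 1.** *We have $\|A\|_2\le C(\sqrt u+\Delta+n^{-1/2})$ and $\|G\|_2\le C\Lambda$. Along any sequence of models with $\sqrt n\Lambda\to\infty$, the vectors $(A/\sqrt\Lambda,G/\Lambda)$ and $(A^*/\sqrt\Lambda,G^*/\Lambda)$ have the same limit laws along the same subsequences.*

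*Proof.* Let $L(h)=n^{-1}\sum_t\prod_i(1+h_iz_{t-i})$. We first show that, for $\|h\|\le4\sqrt B$,

$$
\|U(h)-L(h)\|_2\le Cn^{-1/2}.\tag{4.8}
$$

Write $e^{h_iz}/Ee^{h_iz}=1+h_iz+\zeta_i(z)$. Then $E\zeta_i=0$ and, by (3.2), $\|\zeta_i\|_2\le Ch_i^2$. Exchanging the factors one at a time gives $U(h)-L(h)=\sum_in^{-1}\sum_tY_{t,i}$ in $L^2$, where

$$
Y_{t,i}=\zeta_i(z_{t-i})\prod_{j\ne i}\{1+\xi_{ij}(z_{t-j})\},\qquad E\xi_{ij}=0,\quad\|\xi_{ij}\|_2\le C|h_j|.
$$

We have $EY_{t,i}^2\le Ch_i^4$. For $k\ne0$, factor $EY_{t,i}Y_{t+k,i}$ over the independent shocks. The shocks $z_{t-i}$ and $z_{t+k-i}$ contribute at most $Ch_i^2|h_{i+k}|$ and $Ch_i^2|h_{i-k}|$ in absolute value. The others contribute at most $\prod_j(1+C|h_jh_{j+k}|)\le C$. Since $\sum_k|h_{i+k}h_{i-k}|\le\|h\|^2$, we get $\|\sum_tY_{t,i}\|_2\le C\sqrt n\,h_i^2$. Summing over $i$ proves (4.8).

Let $\tilde A$ and $\tilde G$ be defined with $L$ in place of $U$. They are multilinear, and their coefficients of degree $q$ are off-diagonal entries of the tensors defining $A_q^*$ and $G_q^*$. Their homogeneous parts therefore obey the upper bounds in (4.6). With (4.8), this proves the first assertion.

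For the second, we use the replacement argument of Mossel, O'Donnell and Oleszkiewicz [13]. Their hypercontractive inequality states that, for independent centered variables $w_s$ with variance one and bounded fourth moments, there is $\rho\ge1$, depending only on that bound, such that

$$
\Big\|\sum_Sc_S\prod_{s\in S}w_s\Big\|_4\le\Big(\sum_S\rho^{2|S|}c_S^2\Big)^{1/2}.
$$

Denote the right side by $\|\cdot\|_{(\rho)}$. Let $F$ be either coordinate of $(\tilde A/\sqrt\Lambda,\tilde G/\Lambda)$, and let $\partial_s$ be the derivative in $z_s$. By (4.6), $\sum_s\|\partial_sF\|_{(\rho)}^2\le C$. Also

$$
\|\partial_sL(h)\|_{(\rho)}\le\frac Cn\sum_{t=1}^n|h_{t-s}|\le Cn^{-1/2},
$$

so $\sup_s\|\partial_sF\|_{(\rho)}\le C/(\sqrt n\Lambda)$.

Take a test function on $\mathbb R^2$ with three bounded derivatives, and replace the $z_s$ by the $g_s$ one at a time. Each coordinate is affine in $z_s$, and the first two moments of $z_s$ and $g_s$ agree. The expectation therefore changes in total by at most

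$$
C\sum_F\sum_s\|\partial_sF\|_{(\rho)}^3\le C/(\sqrt n\Lambda)\to0.
$$

This is done first for finitely many variables, the others being set to zero, and then extended by $L^2$ convergence. Finally, apply (4.8) to both $z$ and $g$. □

The next lemma is the main step. The Carbery–Wright inequality [4] does not apply, because $D^*$ is not a polynomial and its higher chaos components need not be negligible. We use instead the rotation of two Gaussian samples, a device that Kane [9] applied to polynomials, together with a zero–one argument.

**Lemma 2.** *Along any sequence of models with $\sqrt n\Lambda\to\infty$, no limit law of $D/\Lambda$ has an atom at zero.*

*Proof.* Pass to a subsequence along which $\kappa$, $\Lambda$ and $(K-\kappa)/\Lambda$ converge. By Lemma 1 we may consider $D^*/\Lambda$ instead. Let $p$ be the mass of its limit law at zero.

Take an independent copy $g'$ of $g$, and put $g_\varphi=g\cos\varphi+g'\sin\varphi$. The function $\varphi\mapsto A_q^*(g_\varphi)$ is a trigonometric polynomial of degree at most $q$. The expected sum of the squared moduli of its coefficients is $\|A_q^*\|_2^2$. Hence

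$$
\Big\|\sup_{|\operatorname{Im}\varphi|<1}|A_q^*(g_\varphi)|\Big\|_2\le e^q\sqrt{2q+1}\,\|A_q^*\|_2,
$$

and the same holds for $G_q^*$. By (4.6), $D^*(g_\varphi)/\Lambda$ is analytic on this strip, and the expectation of its supremum modulus there is bounded. Montel's theorem shows that these random functions are tight for locally uniform convergence.

Let $\Phi$ be a limit in law. For each real $\varphi$, $\Phi(\varphi)$ has the limit law under consideration. Moreover, $\Phi(0)$ and $\Phi(\pi/2)$ are independent. A nonzero analytic function has isolated zeros, so

$$
p=E\,\frac1{2\pi}\int_0^{2\pi}1\{\Phi(\varphi)=0\}\,d\varphi=P(\Phi\equiv0)\le P\{\Phi(0)=\Phi(\pi/2)=0\}=p^2.
$$

Thus $p$ is $0$ or $1$.

Suppose $p=1$, so that $D^*/\Lambda\to0$ in probability. By (4.6) and Gaussian hypercontractivity, $A^*/\sqrt\Lambda$ and $G^*/\Lambda$ are bounded in $L^4$. Therefore

$$
\frac{K-\kappa+KEA^{*2}}{\Lambda}=\frac{ED^*}{\Lambda}\to0.
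$$

It follows that $\Delta/\Lambda\to1$, and that $G^*/\Lambda\to0$ in probability and hence in $L^2$. This contradicts (4.7). □

*Proof of part (i).* We claim that

$$
\Lambda=O_p\big(|1-\hat\kappa/K|+n^{-1/2}\big).\tag{4.9}
$$

Otherwise there are models, sample sizes and numbers $M\to\infty$ for which $|1-\hat\kappa/K|+n^{-1/2}<\Lambda/M$ with probability bounded away from zero. This forces $\sqrt n\Lambda\to\infty$. Now $Km_2^2-m_4=Km_2^2(1-\hat\kappa/K)$ when $m_2>0$, and $m_2=O_p(1)$. So (4.4) yields a limit law of $D/\Lambda$ with an atom at zero, contrary to Lemma 2.

Since $SR=\widehat{SR}\sqrt{m_2}-\bar y$, we have

$$
|\widehat{SR}-SR|\le|\widehat{SR}|\,|\sqrt{m_2}-1|+|\bar y|.\tag{4.10}
$$

Here $\bar y=O_p(n^{-1/2})$, and $|\sqrt{m_2}-1|\le|m_2-1|=O_p(\sqrt\Lambda)$ by (4.4) and Lemma 1. Together with (4.9), this gives the coverage for a sufficiently large $c$.

For the length, Jensen's inequality gives $U(2a)\ge e^{2\bar x}/Ee^{2x_1}$, and $\operatorname{var}(\bar x)\le B$. Hence, for $n\ge n_0$, $m_2$ exceeds a positive constant with probability at least $1-\eta/2$. Also $Km_2^2-m_4=O_p(\Lambda)$ by Lemma 1, and $|\widehat{SR}|\le(|SR|+|\bar y|)/\sqrt{m_2}$. These bounds imply (3.5). □

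Part (ii) requires an explicit small-ball bound.

**Lemma 3.** *Let $Z$ be a limit in law of finite sums $\sum_j\lambda_j(\mathcal N_j^2-1)$, where $\lambda_j\ge0$ and the $\mathcal N_j$ are independent standard normal variables. For $0<\epsilon<1\le m$,*

$$
P(|Z-m|\le\epsilon)\le\epsilon/(1+\epsilon).
$$

*Proof.* By approximation, assume $Z=V-EV$, where $V=\sum_j\lambda_j\mathcal N_j^2$ has at least three positive weights. Its density $p$ is bounded and continuous. It is unimodal, because $V$ is self-decomposable and such laws are unimodal (Yamazato [22]).

Size-biasing turns $\chi_1^2$ into $\chi_3^2$, so $xp(x)=\sum_j\lambda_jEp(x-\lambda_jW)$ with $W\sim\chi_2^2$. Evaluating at a mode shows that the mode is at most $EV$. The density of $Z$ is therefore nonincreasing on $(0,\infty)$, and

$$
P(|Z-m|\le\epsilon)\le\frac{2\epsilon}{m+\epsilon}\,P(Z>0).
$$

Székely and Bakirov [19] prove that $P(V\le xEV)\ge\inf_kP(\chi_k^2\le xk)$ for $x>0$. Taking $x=1$ gives $P(Z>0)\le1/2$. □

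*Proof of part (ii).* By (4.10), it suffices to bound the probability of

$$
|\sqrt{m_2}-1|>c\big(|1-\hat\kappa/K|+\ell_nn^{-1/2}\big)^{1/2}.\tag{4.11}
$$

We argue along subsequences. If $\sqrt n\Lambda$ is bounded, the left side is $O_p(n^{-1/4})$ and the probability tends to zero. If $u/\Lambda\to0$, Lemma 1 and $\Delta\to0$ make the left side $o_p(\sqrt\Lambda)$, and (4.9) gives the same conclusion. There remains the case

$$
u\asymp\Delta\asymp\Lambda\to0,\qquad\sqrt n\Lambda\to\infty.
$$

Let $e=n^{-1/2}(1,\dots,1)^\top$ and $H=\sum_{q\ge3}G_q^*$. By Lemma 1, (4.4), (4.6) and (4.7), $(\sqrt{m_2}-1)/\sqrt u$ converges in law to $\mathcal N$, and $(1-\hat\kappa/K)/(4u)$ has the same limit laws as

$$
1+\frac{K-\kappa}{4\kappa u}-\frac{Q(\Pi-ee^\top)}u+\frac H{4u}.\tag{4.12}
$$

We have $\|\Pi e-e\|^2\le e^\top(I-\Pi)e=\sum_k\pi_k\min(1,|k|/n)\to0$. Thus $\Pi-ee^\top$ differs by $o(1)$ in operator norm from the nonnegative definite matrix

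$$
\Pi'=\Pi-\frac{\Pi ee^\top\Pi}{e^\top\Pi e}.
$$

Substituting $\Pi'$ in (4.12) changes it by $o(\Delta/u)=o(1)$ in $L^2$.

Next we show that $H/u$ is asymptotically normal and independent of $Q(\Pi')/u$. Fix $q\ge3$ and $1\le r<q$. For $h=2a$ or $h_{(k)}$, let $\Gamma_r=(\langle h^s,h^t\rangle^r)_{s,t\le n}$. By (4.5), $\|\Gamma_r\|_{op}\le C_qn\Delta$. If $r\ge2$, the maximal row sum gives the better bound

$$
\|\Gamma_r\|_{op}\le C_q\sum_{|j|<n}\langle h^0,h^j\rangle^2\le\frac{C_q}n\Big\|\sum_{t=1}^{2n}h^t\otimes h^t\Big\|^2\le C_qn\Delta^2.
$$

View $n^{-1}\sum_t(h^t)^{\otimes q}$ as an operator from $r$ tensor factors to the other $q-r$. One of these two numbers is at least two, so its operator norm is at most

$$
n^{-1}\|\Gamma_r\|_{op}^{1/2}\|\Gamma_{q-r}\|_{op}^{1/2}\le C_q\Delta^{3/2}.
$$

The kernel of $G_q^*$ inherits this bound. The norm of its $r$th self-contraction is at most the product of its operator and Hilbert–Schmidt norms, which is $O(\Delta^{5/2})=o(u^2)$.

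We now use two results on multiple integrals. If the variances converge and all such contractions tend to zero, then integrals of distinct orders converge jointly to a normal vector (Peccati and Tudor [16]). They are then asymptotically independent of any sequence of integrals of lower order that converges to a law determined by its moments (Nourdin and Rosiński [15]). Limits of $Q(\Pi')/u$ have exponential moments, so they qualify. By (4.6), the tail of the series $H/u$ is uniformly small in $L^2$.

A centered normal variable is itself a limit of the sums in Lemma 3. So, along a further subsequence, (4.12) converges in law to $m-Z$, with $m\ge1$ and $Z$ as in that lemma. The upper limit of the probability of (4.11) is then at most

$$
P(|\mathcal N|\ge\tau)+P\{|Z-m|\le\tau^2/(4c^2)\},
$$

and Lemma 3 gives (3.6). □

*Proof of part (iii).* Constants may now depend on $P$. We remove from the volatility as much variance as cannot be detected, and restore it as an almost constant component. The sample depends on the volatility at $N=n+j_0$ consecutive times, where $j_0$ is the order of the filter. Write $\gamma_k=\int_{-\pi}^\pi e^{\mathrm ik\omega}f(\omega)\,d\omega$. Since $a$ is one-sided and nonzero, $\log f$ is integrable.

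Divide $[-\pi,\pi)$ into $2N$ equal arcs $E_j$, and put

$$
f_j=\int_{E_j}f,\qquad S=\Big(\sum_jf_j^2\Big)^{1/2}.
$$

Then $S\ge\gamma_0/\sqrt{2N}$. With distances taken on the circle,

$$
\Delta^2=\iint\Big|\frac1n\sum_{t=1}^ne^{\mathrm it(\omega-\omega')}\Big|^2f(\omega)f(\omega')\,d\omega\,d\omega'\le C\sum_{j,l}\frac{f_jf_l}{(1+|j-l|)^2}\le CS^2.
$$

For $0<\epsilon\le1/2$, define the even function $\psi=\epsilon f_j/S$ on $E_j$. Then $0\le\psi\le1/2$ and

$$
d:=\int f\psi=\epsilon S\ge C^{-1}\epsilon(\Delta+n^{-1/2}).\tag{4.13}
$$

*The removal cannot be detected.* We need the Christoffel function bound for doubling weights, due to Mastroianni and Totik [24]: if $p$ is a polynomial in $e^{\mathrm i\omega}$ of degree less than $N$ and $\omega_0\in E_j$, then

$$
|p(\omega_0)|^2f_j\le C\int|p|^2f.\tag{4.14}
$$

Here is a short proof. Fix an integer $k\ge\log_2L$, and let $\omega_1$ maximize the modulus of

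$$
p(\omega)\Big(N^{-1}\sum_{t=0}^{N-1}e^{\mathrm it(\omega-\omega_0)}\Big)^k.
$$

By Bernstein's inequality, this modulus is at least $|p(\omega_0)|/2$ on the arc $J$ of length $1/((k+1)N)$ centered at $\omega_1$. With $M=1+N|\omega_1-\omega_0|$, it follows that $|p|\ge C^{-1}M^k|p(\omega_0)|$ on $J$. Doubling gives $f_j\le CM^k\int_Jf$, and (4.14) follows.

Let $T_0$ and $T_1$ be the $N\times N$ covariance matrices of $f$ and $f(1-\psi)$. The eigenvalues $\lambda_l\in[0,1/2]$ of $I-T_0^{-1/2}T_1T_0^{-1/2}$ are those of multiplication by $\psi$, compressed to the polynomials of degree less than $N$ in $L^2(f)$. Let $\{p_l\}$ be an orthonormal basis of that space. By (4.14), $\sum_l|p_l|^2\le C/f_j$ on $E_j$. Hence

$$
\sum_l\lambda_l^2\le\int\psi^2\sum_l|p_l|^2f\le C\epsilon^2.\tag{4.15}
$$

The Kullback–Leibler divergence of $N(0,T_1)$ from $N(0,T_0)$ is at most $\frac12\sum_l\lambda_l^2$. By Pinsker's inequality, their total variation distance is at most $C\epsilon$.

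If $f$ is not doubling, take $\psi\equiv\epsilon/\sqrt N$ instead. Then (4.15) is immediate, and (4.13) holds without $\Delta$. The rest of the proof is unchanged, with $K-\kappa+n^{-1/2}$ in place of $\Lambda$.

*The removal lowers the kurtosis.* For Gaussian volatility, $R_k=e^{4\gamma_k}$. Let $\kappa(s)$ and $\pi_k(s)$ correspond to the spectral density $f(1-s\psi)$, $0\le s\le1$. By (4.1) and (4.2),

$$
\kappa'(s)=-4\int\kappa(s)\sum_k\pi_k(s)e^{\mathrm ik\omega}f(\omega)\psi(\omega)\,d\omega\le-4d/B.
$$

In view of (4.13), we may choose $c_1>0$, independent of $n$, so that $w=c_1\Lambda$ satisfies

$$
w\le B-\gamma_0,\qquad\kappa(1)e^{4w}\le K.\tag{4.16}
$$

*The alternatives.* Keep $\mu$, the filter and the law of $\varepsilon_t$, and let

$$
\log v_t=\log\delta+h+x_t'+\sqrt w\,\xi_t.
$$

Here $h$ is a real number, $x'$ is Gaussian with spectral density $f(1-\psi)$, and $\xi$ is an independent Gaussian AR(1) sequence with variance one and correlation $\varrho<1$. The total spectral density is at least $f/2$, so it has an integrable logarithm, and the model has the form (1.1). By (4.1) and (4.16) it belongs to $\mathcal P(B,K)$. Its Sharpe ratio is $SR\,e^{d-w-h}$, whatever $\varrho$ is.

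As $\varrho\uparrow1$, the law of the sample converges in total variation, since $T_1$ is nonsingular. In the limit law $\mathbb Q_h$, the sequence $\xi_t$ is a single standard normal variable. Hence $J_n$ covers $SR\,e^{d-w-h}$ with $\mathbb Q_h$-probability at least $1-\alpha$.

Put $\bar P=\int P_\theta\,N(0,w)(d\theta)$ and $h=\epsilon\sqrt w$. By (4.15), the total variation distance between $\bar P$ and $\mathbb Q_0$ is at most $C\epsilon$. The distance between $\mathbb Q_0$ and $\mathbb Q_h$ is at most that between $N(0,w)$ and $N(h,w)$, which is at most $\epsilon$. Therefore, with $\bar P$-probability at least $1-2\alpha-C\epsilon$, the interval $J_n$ contains both $SR\,e^{d-w}$ and $SR\,e^{d-w-h}$. These points are at least $c_2|SR|\sqrt\Lambda$ apart. Choosing $\epsilon$ with $C\epsilon\le\eta$ proves (3.7). □
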